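# Recovering the Trajectory-Specific Dimension of Functional Data under Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generative mixture inner product space model, each trajectory combines the first $K$ elements of an orthonormal sequence, where $K$ is random. We study such trajectories when they are observed in a Hilbert space with additive independent noise. The noise has exponential moments of all orders, and its law is otherwise unknown. The basis, the law of $K$ and the laws of the scores are also unknown. We assume independent scores, a sub-Gaussian signal with distinct eigenvalues, and $P(K=k)>0$ for all $k\ge0$.

We show that the Laplace transform of the signal has an irreducible zero set. Consequently the signal law is identified, unless the transform of the noise vanishes on the whole zero set of a competing signal. This never happens for infinitely divisible noise or for noise with independent components. When the signal is identified and a nondegeneracy condition holds at two zeros, we estimate each eigenfunction, and for $k\ge2$ each probability $P(K=k)$ and eigenvalue, at the rate $n^{-1/2}$ with Gaussian limits. The estimator uses no model for the noise. For ordinary smooth noise with a zero-free transform, and under one more nondegeneracy condition, the score densities from the third onward are estimated at the classical rate for deconvolution with known noise.

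Key words and phrases: Blind Deconvolution; Entire Function; Functional Data Analysis; Identifiability; Latent Dimension.

AMS Subject Classification: 62G05, 62G20, 62R10

## 1 Introduction

How many components a curve has is a basic question of functional data analysis. Lin, Müller and Yao (2018) proposed that the answer should depend on the curve. In their mixture inner product spaces (MIPS), a trajectory has a finite random dimension $K$, and its law has a density that mixes finite-dimensional densities with weights $\pi_k=P(K=k)$. Their consistency theory concerns noise-free curves and parametric components. Noise moves the observed curves off the component spaces, which raises the question whether the law of $K$ can still be learned.

For a dimension common to all curves, the answer is negative without restrictions on the noise, since components can be moved between signal and noise (Hall and Vial, 2006). Existing methods therefore use uncorrelated measurement errors (Yao *et al.*, 2005; Li *et al.*, 2013), a banded noise covariance (Descary and Panaretos, 2019), or serial dependence of the signal (Bathia *et al.*, 2010). Delaigle and Meister (2021) estimate the density of the contaminated curves when the noise is a known Wiener process.

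We show that a dimension which varies between curves behaves differently. When the scores are independent, the variation of $K$ separates the signal from the noise. Under the conditions of Sections 2 and 3, the probabilities $\pi_2,\pi_3,\ldots$ and the eigenfunctions of the signal can each be estimated at the parametric rate. The noise may be non-Gaussian, arbitrarily correlated and much larger than the signal, and no replicates are needed. Functional principal component analysis is generally inconsistent here, because it sees only the sum of two covariance operators.

The method rests on the fact that adding independent noise multiplies the Laplace transform by an entire function, which cannot remove or move its complex zeros. For a MIPS signal these zeros form a single irreducible hypersurface. The mixture proportions can be read from finitely many derivatives of this hypersurface at two points.

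Separating convolution factors by their zero sets goes back to Lane and Bates (1987) in image processing. Rubel *et al.* (1978) proved irreducibility of sums of functions of separate variables, and our Lemma 1 is a multiplicative result of that kind. Delaigle and Hall (2016) use an indecomposability assumption to remove unknown symmetric noise.

The closest statistical work is Gassiat *et al.* (2022). They allow general light-tailed signals and need no noise moments, but the noise must split into two independent blocks of coordinates, and their rates for densities are logarithmic. With independent noise coordinates, Capitao-Miniconi and Gassiat (2023) estimate the radius of a spherical signal at a nearly parametric rate. We require no independence between noise coordinates and use the nested structure of the signal instead.

Section 2 treats identifiability and Section 3 estimation. Section 4 discusses the scope of the results. Proofs are in the Appendix.

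## 2 Mixture Inner Product Space Signals under Unknown Noise

### 2.1 Model

Let $H$ be a separable infinite-dimensional real Hilbert space. Its inner product is extended bilinearly to the complexification $H_{\mathbb C}$. The transform of a random element $W$ is $F_W(z)=Ee^{\langle z,W\rangle}$, $z\in H_{\mathbb C}$. We observe independent copies $Y_1,\ldots,Y_n$ of

$$Y=X+N,\qquad X=\sum_{k=1}^K\xi_k\phi_k, \tag{1}$$

where $\phi_1,\phi_2,\ldots$ are orthonormal. Any mean function is part of $N$. Write

$$\pi_k^*=P(K\ge k),\qquad \rho_k=\operatorname{var}(\xi_k),\qquad \psi_k(t)=Ee^{t\xi_k}.$$

(B1) The variables $K,\xi_1,\xi_2,\ldots$ are independent, and $\pi_k>0$ for all $k\ge0$. Each $\xi_k$ is centered and has a density. The numbers $\lambda_k=\pi_k^*\rho_k$ are strictly decreasing, and $E\exp(c\|X\|^2)<\infty$ for some $c>0$.

(B2) $N$ is independent of $X$ and *light-tailed*, meaning that $Ee^{r\|N\|}<\infty$ for all $r>0$.

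The covariance operator of $X$ is $\sum_k\lambda_k\phi_k\otimes\phi_k$, and $K$ is the index of the last nonzero coefficient. Thus the law of $X$ determines all $\pi_k$ and, up to sign, all $\phi_k$. We fix the signs of true and estimated eigenfunctions by a reference vector that is not orthogonal to any $\phi_k$.

Lin *et al.* (2018) assume only uncorrelated scores. Independence is stronger, and it holds in their Gaussian–Poisson model.

### 2.2 Uniqueness of the Signal

We compare $X$ with all laws that are nested in their first three levels. For $M\ge2$, let $\mathcal X_M$ consist of the laws of

$$X'=\beta_1\big[\eta_1e_1+\beta_2\{\eta_2e_2+\beta_3(\eta_3e_3+W)\}\big] \tag{2}$$

that satisfy $E\exp(\|X'\|^2/M)\le2$ and the following conditions:

- $e_1,e_2,e_3$ are orthonormal, and all random terms in (2) are independent;
- $\beta_i$ is Bernoulli with success probability $p_i\in[1/M,1-1/M]$;
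- $\eta_i$ is centered with variance at least $1/M$;
- $W$ is centered and orthogonal to $e_1,e_2,e_3$, with $E\|W\|^2\ge1/M$.

Let $\mathcal X_M^G$ be the subclass with Gaussian $\eta_1$. Under (B1) the law of $X$ belongs to $\mathcal X_M$ for all large $M$, with $p_i=\pi_i^*/\pi_{i-1}^*$. Call $X'$ a *factor* of $Y$ if $Y$ has the law of $X'+N'$ for some $N'$ independent of $X'$.

**Theorem 1.** *Assume (B1) and (B2), and let $X'$ be a factor of $Y$ with law in some $\mathcal X_M$. Then either $X'$ has the law of $X$, or $F_N$ vanishes at every zero of $F_{X'}$.*

Some exception is unavoidable, because the noise could itself contain a summand of the form (2). The usual models for functional noise do not produce one.

**Corollary 1.** *Assume (B1) and (B2). Let $N=N_1+N_2$ with independent summands, where $N_1$ is infinitely divisible.*

1. *Suppose $N_2=\sum_i\zeta_iv_i$ converges almost surely, where the $\zeta_i$ are independent real variables and the $v_i\in H$ are arbitrary. Then every factor of $Y$ in any $\mathcal X_M$ has the law of $X$.*
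2. *Suppose $N_2$ is an arbitrary bounded random element. Then every factor of $Y$ in any $\mathcal X_M^G$ has the law of $X$.*

Part 1 covers all Gaussian noise. Subject to (B2), it also covers shot noise, processes with independent principal component scores, and linearly smoothed independent errors. No restriction is placed on the competing noise $N'$.

### 2.3 The Lowest Levels

The condition $\pi_0>0$ is a normalization. If $K\ge k_0$ almost surely, the first $k_0$ terms of $X$ are independent of the others and can be assigned to the noise. This is the ambiguity of a fixed dimension, and our results then concern $K-k_0$.

The next level is also special. Fix $0<\epsilon<1$ and add to $X$ an independent geometric sum of copies of $\xi_1\phi_1$. At imaginary arguments this sum has transform $L=(1-\epsilon)/(1-\epsilon\psi_1)$. Write $F_X=\pi_0+\psi_1h$, where $h$ depends on the later coordinates. Since $L=1-\epsilon+\epsilon\psi_1L$,

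$$LF_X=(1-\epsilon)\pi_0+(\psi_1L)(\epsilon\pi_0+h).$$

This is again a MIPS law, with a new first score and with mass $\epsilon\pi_0$ moved from $K=0$ to $K=1$. The tail conditions exclude this example. The rates below concern the probabilities $\pi_k$, $k\ge2$, which it leaves unchanged.

## 3 Estimation

### 3.1 Mixture Proportions from Two Zeros

Let $f=F_Y$, and let $\partial_j$ denote differentiation in the direction $\phi_j$. Note that $F_X(t\phi_p)=1-\pi_p^*+\pi_p^*\psi_p(t)$. Let $\mathcal C$ be $\mathcal X_M$ or $\mathcal X_M^G$ for a given $M$.

(B3) The law of $X$ lies in $\mathcal C$ and is the only factor of $Y$ in $\mathcal C$.

(B4) For $p=1,4$ there is $t_p\in\mathbb C$ with $F_X(t_p\phi_p)=0$, $\psi_p'(t_p)\ne0$ and $F_N(t_p\phi_p)\ne0$. Moreover,
$$\frac{\pi_1^*\psi_1'(t_1)}{t_1\psi_1(t_1)}\notin\{\lambda_2,\lambda_3,\ldots\}. \tag{3}$$

Condition (B3) is identifiability within $\mathcal C$, for which Theorem 1 gives a criterion. Condition (B4) asks for one simple zero on each of two axes that the noise does not share, and (3) excludes one value for the later eigenvalues. For Gaussian scores all these zeros are simple and the left side of (3) is $\lambda_1$.

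For small $s=(s_2,\ldots,s_J)$, with $J$ as large as needed, define $Z(s)$ by

$$f\Big(t_1\phi_1+Z(s)\phi_1+\sum_{j\ge2}s_j\phi_j\Big)=0,\qquad Z(0)=0. \tag{4}$$

A subscript $j$ on $Z$ denotes two derivatives in $s_j$, evaluated at zero. For example, $Z_{j,l}=\partial^4Z(0)/\partial s_j^2\partial s_l^2$. Put

$$a_j=\frac{Z_{j,j+1}}{Z_jZ_{j+1}}\quad(j\ge2),\qquad b_j=\frac{Z_{j,4,5}}{Z_jZ_4Z_5}\quad(j=2,3),$$

$$d_j=a_j+a_4-\frac{b_3-b_2}{a_3-a_2},\qquad \omega=\frac{Z_2\,\partial_3^2f(t_4\phi_4)}{Z_3\,\partial_2^2f(t_4\phi_4)}.$$

Finally, let $\Lambda$ be the compression of $\nabla^2f(t_1\phi_1)$ to $\phi_1^\perp$, and let $\Gamma_-=\sum_{k\ge2}\lambda_k\phi_k\otimes\phi_k$.

**Proposition 1.** *Under (B1), (B2) and (B4), all denominators above and below are nonzero, and for $j\ge2$,*

$$\pi_2^*=\frac{\omega-d_3/d_2}{\omega-1},\qquad \pi_j^*=\frac{\pi_2^*d_2}{d_j},\qquad \lambda_j=\pi_2^*d_2Z_j,\qquad \Gamma_-=\frac{\lambda_2\Lambda}{\langle\phi_2,\Lambda\phi_2\rangle}. \tag{5}$$

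### 3.2 Fitting Procedure and Parametric Rates

Let $\hat f(z)=n^{-1}\sum_ie^{\langle z,Y_i\rangle}$. To locate the unknown point $t_1\phi_1$, we use that $\nabla f$ is radial there. For a holomorphic function $g$, set

$$\Psi(g;z,\kappa)=\big(\nabla g(z)-\kappa z,\ g(z)\big),\qquad \kappa(g,z)=\frac{\langle\nabla g(z),z\rangle}{\langle z,z\rangle}.$$

Let $\mathcal J(g,z)$ be the derivative of $\Psi$ in $(z,\kappa)$ at $\kappa=\kappa(g,z)$. Define $\sigma_1(g,z)=\|\mathcal J(g,z)^{-1}\|^{-1}$, with value zero if there is no bounded inverse. Define $\sigma_4(g,z)=|\langle\nabla g(z),z\rangle|$. Fix $t_0\in\mathbb C$, which serves to break ties.

1. Choose $\tilde P\in\mathcal C$ and an unrestricted law $\tilde Q$ so that the bounded Lipschitz distance from $\tilde P*\tilde Q$ to the empirical law is within $1/n$ of its infimum. Let $\tilde F$ and $\tilde\phi_j$ be the transform and the eigenfunctions of $\tilde P$.

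2. For $p=1,4$, let $\tilde t_p$ maximize $\min\{1,\sigma_p(\hat f,t\tilde\phi_p)\}e^{-|t-t_0|}$ over the zeros of $t\mapsto\tilde F(t\tilde\phi_p)$.

3. Solve $\Psi(\hat f;z,\kappa)=0$ by Newton's method, started at $z=\tilde t_1\tilde\phi_1$ and $\kappa=\kappa(\hat f,z)$. Call the resulting point $\hat z$. Normalize $\operatorname{Re}(\hat z/\langle\hat z,\hat z\rangle^{1/2})$ to obtain $\hat\phi_1$.

4. Compress $\nabla^2\hat f(\hat z)$ to $\hat\phi_1^\perp$ to obtain $\hat\Lambda$. Let $\hat\phi_2,\hat\phi_3,\ldots$ be the ordered eigenfunctions of $\operatorname{Re}(\hat\Lambda\hat\Lambda^*)$. Solve $\hat f(t\hat\phi_4)=0$ by Newton's method started at $\tilde t_4$, obtaining $\hat t_4$.

5. Evaluate (4) and (5) with $\hat f,\hat z,\hat t_4,\hat\phi_j,\hat\Lambda$ in place of $f,t_1\phi_1,t_4,\phi_j,\Lambda$, and take real parts.

The choice in step 1 is made from a countable dense set, so it can be taken measurable. Estimates that are undefined are set to zero.

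**Theorem 2.** *Assume (B1)–(B4). Then $\tilde P$ converges weakly to the law of $X$ almost surely. For Lebesgue-almost every $t_0$ and every fixed $J\ge2$,*

$$\sqrt n\Big((\hat\pi_j^*-\pi_j^*)_{j=2}^J,\ (\hat\lambda_j-\lambda_j)_{j=2}^J,\ (\hat\phi_j-\phi_j)_{j=1}^J,\ \hat\Gamma_--\Gamma_-\Big)$$

*converges in distribution to a centered Gaussian element, where the last coordinate carries the Hilbert–Schmidt norm. In particular, $\hat\pi_k=\hat\pi_k^*-\hat\pi_{k+1}^*$ is $\sqrt n$-consistent and asymptotically normal for every $k\ge2$.*

For Gaussian scores and a large class of noises, (B3) and (B4) hold automatically.

**Corollary 2.** *Assume (B1) and (B2) with Gaussian scores. Let $N$ be the sum of an infinitely divisible element and an independent bounded element, both otherwise arbitrary. Then Theorem 2 applies with $\mathcal C=\mathcal X_M^G$ for every sufficiently large $M$.*

### 3.3 Component Densities

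Under (B1), the $k$th component of the mixture density of Lin *et al.* (2018) is the product of the score densities $g_1,\ldots,g_k$. Fix $j\ge3$, and let $\chi(s)=\psi_j(is)$ for real $s$.

(B5) For some $\alpha>0$, $\int|\chi(s)|^2(1+s^2)^\alpha ds<\infty$, and $\chi$ never takes the value $1-\pi_1^*/\pi_j^*$.

(B6) There is $\beta\ge1$ such that for each $r>0$ some constant $C_r$ satisfies
$$C_r^{-1}\le(1+|s|)^\beta|F_N(z+is\phi_j)|\le C_r\qquad(\|z\|\le r,\ s\in\mathbb R).$$

The last part of (B5) holds if $\pi_j^*<\pi_1^*/2$ or if $\chi\ge0$. Condition (B6) is a form of ordinary smoothness, and it implies that $F_N$ has no zeros.

For example, let $N$ be light-tailed and infinitely divisible, with no Gaussian part, drift $b$, and Lévy measure $\nu$ satisfying $\int\|x\|\,d\nu<\infty$. Adding $z$ to $is\phi_j$ changes $\log|F_N|$ by at most $\|z\|\|b\|+\int|e^{\langle z,x\rangle}-1|\,d\nu$. So (B6) reduces to the usual condition $|F_N(is\phi_j)|\asymp(1+|s|)^{-\beta}$.

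Compute the estimates of Section 3.2 from one half of the sample, and now let $\hat f$ be the empirical transform of the other half. For real $s$ and $l\in\{2,j+1\}$, put

$$\hat f_l(t,w)=\hat f(t\hat\phi_1+is\hat\phi_j+w\hat\phi_l).$$

Given $R>0$, choose $\varrho\in[R,2R]$ to maximize $\min_{|t|=\varrho}|\hat f_l(t,0)|$. Let $\mathcal P_-$ project $L^2$ of this circle onto the negative Fourier modes. Define

$$\hat L_l=\mathcal P_-\{\partial_w^2\log\hat f_l(\cdot,0)\},\qquad \hat u=\frac{\hat L_{j+1}}{\hat\lambda_{j+1}},\qquad \hat v=\frac{\hat\pi_2^*\hat L_2/\hat\lambda_2-\hat\pi_j^*\hat u}{\hat\pi_2^*-\hat\pi_j^*}.$$

Let $\hat\chi(s)$ minimize $\|\hat u-c\hat v\|$ over complex $c$ with $|c|\le1$, and set

$$\hat g_j(x)=\frac1{2\pi}\int_{-T_n}^{T_n}e^{-isx}\hat\chi(s)\,ds,\qquad T_n=n^{1/(2\alpha+2\beta+1)}.$$

**Theorem 3.** *Assume (B1)–(B6), with $t_0$ as in Theorem 2. For every sufficiently large fixed $R$,*

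$$\int|\hat g_j-g_j|^2=O_p\big(n^{-2\alpha/(2\alpha+2\beta+1)}\big).$$

This is the classical rate for deconvolution with a known error law (Fan, 1991). Here only the exponent $\beta$ of the noise is used, and only in the cutoff $T_n$.

## 4 Discussion and Concluding Remarks

A trajectory-specific dimension was introduced to obtain parsimonious representations and a density. Our results show that it also identifies the signal. For example, under Corollary 2 the signal covariance on $\phi_1^\perp$ is separated from an arbitrary Gaussian noise covariance at the parametric rate. This is impossible for a Gaussian signal of fixed dimension.

The limit theorems are pointwise in the underlying law and concern curves observed as elements of $H$. We give no rate for $\pi_0$ and $\pi_1$ separately, for $\lambda_1$, or for the first two score densities. Step 1 is a theoretical minimization, and the use of sixth derivatives may lead to large asymptotic variances. Efficient computation, dependent scores and sparse designs remain open.

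## Appendix: Technical Proofs

We use two classical results.

- *Hadamard's theorem.* Two entire functions of order at most two with the same zeros, counted with multiplicity, have ratio $e^Q$, where $Q$ is a polynomial of degree at most two.
- *Iversen's theorem* (Iversen, 1914). Let $A$ be nonconstant and meromorphic on $\mathbb C$, let $\gamma:[0,1]\to\mathbb C$ be a path starting at $A(x_0)$, and let $\epsilon>0$. Then some path $x(\cdot)$ starting at $x_0$ satisfies $\sup_\tau|A(x(\tau))-\gamma(\tau)|<\epsilon$.

Transforms of laws in $\mathcal X_M$ have order at most two on every line, since they are bounded by $2\exp(M\|z\|^2/4)$.

**Lemma 1.** *Let $F$ be the transform of (2). Let $V\subset H$ be a finite-dimensional subspace containing $e_1,e_2,e_3$ and a vector $v$ with $\operatorname{var}\langle v,W\rangle>0$. Let $\mathcal Z$ be the zero set of $F$ in $V_{\mathbb C}$.*

1. *$\mathcal Z$ has a nonempty, connected, open and dense subset $\mathcal Z^\circ$ on which $\nabla F\ne0$. The set $\mathcal Z\setminus\mathcal Z^\circ$ is analytic of codimension at least two in $V_{\mathbb C}$.*
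2. *An entire function on $V_{\mathbb C}$ that vanishes on a nonempty open subset of $\mathcal Z$ is divisible by $F$.*

*Proof.* Let $x,y$ be the coordinates along $e_1,e_2$. Let $w=(w_1,w')$ collect the others, with $w_1$ along $e_3$. Write $m_i$ for the transform of $\eta_i$ and $q_i=1-p_i$. Define

$$A(x)=-\frac1{p_2}\Big\{\frac{q_1}{p_1m_1(x)}+q_2\Big\},\qquad B(y)=m_2(y),\qquad C(w)=q_3+p_3m_3(w_1)F_W(w').$$

Then $F=p_1p_2m_1(BC-A)$, and $F=q_1\ne0$ where $m_1=0$. Hence

$$\mathcal Z=\{A(x)=B(y)C(w)\}.$$

All three functions are nonconstant. The range of $F_W$ is dense, so it meets the open set of values of $-q_3/(p_3m_3)$ at points where $m_3m_3'\ne0$. Thus $C$ has a zero $w^0$ with $\nabla C(w^0)\ne0$.

Let $\mathcal Z^\circ$ be the part of $\mathcal Z$ where $B\nabla C\ne0$. On it $\nabla F\ne0$. It is dense in $\mathcal Z$, because $\{B\nabla C\neq0\}$ is dense in the $(y,w)$-space and $A$ is an open map. Its complement is a nowhere dense analytic subset of a hypersurface, and so has codimension at least two.

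Near $w^0$ the function $C$ is one of a system of holomorphic coordinates. Choose an analytic disc $\zeta\mapsto w[\zeta]$, $|\zeta|<\delta$, with $w[0]=w^0$ and $C(w[\zeta])=\zeta$. Set

$$U=\{(x,y):|A(x)|<\delta|B(y)|\},\qquad \iota(x,y)=\big(x,y,w[A(x)/B(y)]\big).$$

The set $U$ is nonempty, and $\iota$ maps it continuously into $\mathcal Z^\circ$.

*Every point of $\mathcal Z^\circ$ can be joined to $\iota(U)$.* Start at $(x,y,w)$ and keep $y$ fixed. The set $\{\nabla C\ne0\}$ is the complement of a proper analytic set, so it contains a path $w(\tau)$ from $w$ to $w^0$. Iversen's theorem gives a path $x(\tau)$ from $x$ with

$$|A(x(\tau))/B(y)-C(w(\tau))|<\epsilon.$$

For small $\epsilon$, apply the implicit function theorem along the compact path in the direction $\overline{\nabla C(w(\tau))}$. It gives a continuous correction $\tilde w(\tau)=w(\tau)+O(\epsilon)$ with $\tilde w(0)=w$ and $C(\tilde w(\tau))=A(x(\tau))/B(y)$. The corrected path lies in $\mathcal Z^\circ$. Its endpoint $\tilde w(1)$ is close to $w^0$, so it can be joined to $w[C(\tilde w(1))]$ within a local level set of $C$.

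*The set $U$ is connected.* For $c\ge0$, $|B|$ is unbounded on each component of $\{|B|>c\}$. Otherwise, extending $|B|$ by $c$ outside that component would give a bounded nonconstant subharmonic function on $\mathbb C$.

Suppose first that $(x,y)$ and $(x^*,y)$ lie in $U$. Join $x$ to $x^*$ by a path avoiding the poles of $A$, and let $a$ bound $|A|$ on it. Put $c=\max\{|A(x)|,|A(x^*)|\}/\delta$. Move $y$ within $\{|B|>c\}$ until $\delta|B|>a$, then move $x$ to $x^*$, and then move $y$ back. This joins the two points in $U$.

For arbitrary $(x,y),(x',y')\in U$, join $y$ to $y'$ by a path on which $|B|\ge b>0$. By Liouville's theorem some $x^*$ has $|A(x^*)|<\delta b$. The two points are then joined through $(x^*,y)$ and $(x^*,y')$. This proves part 1.

A function as in part 2 vanishes on the connected manifold $\mathcal Z^\circ$ by the identity theorem. Its quotient by $F$ is holomorphic outside $\mathcal Z\setminus\mathcal Z^\circ$, and extends across this set of codimension at least two. □

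**Proof of Theorem 1.** The element $N'$ is light-tailed, since $P(X'=0)Ee^{r\|N'\|}\le Ee^{r\|Y\|}$. Therefore $F_XF_N=F_{X'}F_{N'}$ on $H_{\mathbb C}$.

Suppose that $F_{X'}(z_0)=0$ and $F_N(z_0)\ne0$. Fix $u\in H$. Choose $V$ containing $u$ and the real and imaginary parts of $z_0$, and large enough for Lemma 1 to apply to both $X$ and $X'$. Near $z_0$, $F_X$ vanishes on the zero set of $F_{X'}$. Hence $F_{X'}$ divides $F_X$ on $V_{\mathbb C}$.

The manifold $\mathcal Z^\circ(F_{X'})$ has codimension one and lies in $\mathcal Z(F_X)$. By Lemma 1 it meets $\mathcal Z^\circ(F_X)$, and so contains a nonempty open subset of $\mathcal Z(F_X)$. Thus $F_X$ also divides $F_{X'}$.

By Hadamard's theorem, $F_X(tu)=F_{X'}(tu)e^{bt+ct^2}$. Comparing means and variances shows that $b=0$ and that $c$ is real. If $c>0$, the characteristic function of $\langle u,X\rangle$ tends to zero, which is impossible for a law with an atom. The same argument for $X'$ excludes $c<0$. Thus $F_X(iu)=F_{X'}(iu)$ for every $u\in H$. □

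**Proof of Corollary 1.** Independent summands of a light-tailed element are light-tailed, by Fubini's theorem. Hence $F_{N_1}$ is an $m$th power of an entire function for every $m$. Since $F_{N_1}(0)=1$, it has no zero on any complex line through the origin.

For part 1, the partial sums of $\sum_i\zeta_iv_i$ are tight and independent of the remainders $R_m$. It follows that $\sup_mEe^{r\|R_m\|}<\infty$ for each $r$, and so $F_{R_m}(z)\to1$. Every zero of $F_N$ is therefore a zero of some $Ee^{\zeta_i\langle v_i,z\rangle}$. In $V_{\mathbb C}$ these zeros lie in countably many hyperplanes with real normals.

Suppose that these hyperplanes cover the zero set of $F_{X'}$, where $V$ is as in Lemma 1. By Baire's theorem and that lemma, a single hyperplane $\{\langle v,z\rangle=c\}$ contains it. Choose a real $u\in V$ with $\langle v,u\rangle\ne0$ and $\operatorname{var}\langle u,X'\rangle>0$. Then $F_{X'}(tu)$ has at most one distinct zero. By Hadamard's theorem, $|F_{X'}(isu)|=|p(s)|e^{Q(s)}$ for a polynomial $p$ and a real polynomial $Q$ of degree at most two.

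This function of real $s$ is bounded, and it does not tend to zero as $|s|\to\infty$ because $X'$ has an atom. It must therefore be constant, which makes $\langle u,X'\rangle$ degenerate. This contradiction and Theorem 1 prove part 1.

For part 2, $F_{X'}(te_1)=1-p_1+p_1e^{\rho t^2/2}$ with $\rho>0$. For large $r$ it has at least $cr^2$ distinct zeros in $|t|\le r$, where $c>0$. The function $F_{N_2}(te_1)$ has exponential type, so Jensen's formula allows it only $O(r)$ zeros there. Theorem 1 again applies. □

**Proof of Proposition 1.** Since $F_N(t_1\phi_1)\ne0$, equation (4) is locally equivalent to

$$\pi_0+\psi_1(t_1+Z)h(s)=0,\qquad h(s)=\sum_{k\ge1}\pi_k\prod_{j=2}^k\psi_j(s_j),$$

where $s_j=0$ for $j>J$. Both $\psi_1(t_1)=-\pi_0/\pi_1^*$ and $\psi_1'(t_1)$ are nonzero. Hence $Z=\Theta(h)$ for an analytic function $\Theta$ whose derivatives $\theta_k=\Theta^{(k)}(\pi_1^*)$ satisfy $\theta_1\ne0$.

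Write $x_j=1/\pi_j^*$ and use the same subscript notation for $h$. For $2\le j<l<m$,

$$h_j=\lambda_j,\qquad h_{j,l}=x_j\lambda_j\lambda_l,\qquad h_{j,l,m}=x_jx_l\lambda_j\lambda_l\lambda_m.$$

The derivative $\partial h/\partial s_j$ vanishes identically on $\{s_j=0\}$. Second derivatives in distinct variables therefore obey the chain rule for first derivatives:

$$Z_j=\theta_1\lambda_j,\qquad Z_{j,l}=\lambda_j\lambda_l(\theta_1x_j+\theta_2),$$

$$Z_{j,l,m}=\lambda_j\lambda_l\lambda_m\{\theta_1x_jx_l+\theta_2(2x_j+x_l)+\theta_3\}.$$

With $c=\theta_2/\theta_1^2$, these give

$$a_j=x_j/\theta_1+c,\qquad b_3-b_2=(a_3-a_2)(a_4+c).$$

Since $x_3>x_2$, we have $a_3\ne a_2$, and therefore $d_j=x_j/\theta_1$.

At $t_4\phi_4$ and for $j=2,3$, we have $F_X=\partial_jF_X=0$ and

$$\partial_j^2F_X=\rho_j\{\pi_j^*-\pi_4^*+\pi_4^*\psi_4(t_4)\}=-\lambda_j(x_j-1).$$

At this point $\partial_j^2f=F_N\,\partial_j^2F_X$, so $\omega=(x_3-1)/(x_2-1)>1$. Together with $d_3/d_2=x_3/x_2$, this gives the first formula in (5). The next two follow from the expressions for $d_j$ and $Z_j$. Finally, the product rule gives

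$$\nabla f(t_1\phi_1)=F_N(t_1\phi_1)\pi_1^*\psi_1'(t_1)\phi_1,\qquad \Lambda=F_N(t_1\phi_1)\psi_1(t_1)\Gamma_-, \tag{6}$$

which proves the last formula. □

The proof of Theorem 2 requires two further lemmas.

**Lemma 2.** *Under (B1)–(B3), almost surely $\tilde P$ converges weakly to the law of $X$, $\tilde F\to F_X$ uniformly on bounded sets, and $\tilde\phi_j\to\phi_j$ for each $j$.*

*Proof.* Let laws $P_m\in\mathcal C$ converge weakly. By Skorokhod's representation and the uniform sub-Gaussian bound, their transforms converge uniformly on bounded sets. For the same reason their covariance operators converge in norm to a compact operator.

The vectors $e_{i,m}$ in (2) are eigenvectors with eigenvalues at least $M^{-4}$, so they form a relatively compact set. The law of $\sum_{i\le3}\eta_{i,m}e_{i,m}+W_m$ is bounded by $M^3P_m$. Hence the $\eta_{i,m}$ and $W_m$ are tight and uniformly square integrable. Along a subsequence all ingredients of (2) converge, and the defining conditions pass to the limit, as does Gaussianity of $\eta_1$. Thus $\mathcal C$ is weakly closed.

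Empirical laws converge weakly almost surely, so $\tilde P*\tilde Q$ converges to the law of $Y$. Since $\tilde P(\{0\})\ge1/M$, we have $\tilde Q\le M\,\tilde P*\tilde Q$. The sequence $\tilde Q$ is therefore tight. So is $\tilde P$, being the law of a difference of two tight sequences. Every limit point of $\tilde P$ is a factor of $Y$ in $\mathcal C$, and (B3) identifies it. The eigenfunctions converge because the $\lambda_j$ are simple. □

**Lemma 3.** *Assume (B1) and (B2), and let $F_X(t\phi_p)=0$ with $p\in\{1,4\}$. Then $\sigma_p(f,t\phi_p)>0$ if and only if $t$ meets the requirements on $t_p$ in (B4).*

*Proof.* Put $z=t\phi_p$ and note that $t\neq0$. We have $\nabla f(z)=\kappa z$ with $\kappa=F_N(z)\pi_p^*\psi_p'(t)/t$. This settles $p=4$. For $p=1$,

$$\mathcal J(f,z)(v,c)=\big((\nabla^2f(z)-\kappa)v-cz,\ \kappa\langle z,v\rangle\big).$$

If $\kappa=0$, this operator is not onto. Otherwise the last coordinate determines $\langle v,\phi_1\rangle$, and the $\phi_1$-component of the first determines $c$ once $v$ is known. Invertibility is thus equivalent to that of $F_N(z)\psi_1(t)\Gamma_--\kappa$ on $\phi_1^\perp$. This is condition (3). □

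**Proof of Theorem 2.** For $r>0$, let $\mathcal F_r$ be the Hilbert space of series

$$g(z)=\sum_{k\ge0}\frac{\langle g^{(k)},z^{\otimes k}\rangle}{k!},\qquad \|g\|_r^2=\sum_{k\ge0}\frac{r^{2k}\|g^{(k)}\|^2}{(k!)^2}<\infty,$$

where the $g^{(k)}$ are symmetric tensors with the Hilbert–Schmidt norm. The bound $\|g^{(k)}\|\le k!r^{-k}\|g\|_r$ shows that every map $(g,z)\mapsto\nabla^mg(z)$ is smooth into Hilbert–Schmidt tensors for $\|z\|<r$.

The function $e^{\langle\cdot,y\rangle}$ has norm at most $e^{r\|y\|}$, and $Y$ is light-tailed. The strong law and the central limit theorem in Hilbert space therefore apply. For every $r$, $\hat f\to f$ almost surely in $\mathcal F_r$, and $\sqrt n(\hat f-f)$ has a centered Gaussian limit.

Consider the population version of the criterion in step 2. The zeros are discrete, and the criterion tends to zero at infinity. By Lemma 3 and (B4), it has a positive maximum. A tie between two zeros $t\ne t'$ with positive criteria prescribes the value of $|t-t_0|-|t'-t_0|$, which confines $t_0$ to a null set. For almost every $t_0$ the maximizers are thus unique. Call them $t_1,t_4$. They satisfy (B4) by Lemma 3.

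Both $\sigma_1$ and $\sigma_4$ are continuous near the points under consideration. For $\sigma_1$ this follows from the Neumann series, which shows that $\mathcal J\mapsto\|\mathcal J^{-1}\|^{-1}$, extended by zero, is Lipschitz. The sample criterion is at most $e^{-|t-t_0|}$, so only zeros in a fixed disc matter. Lemma 2 and Hurwitz's theorem give $\tilde t_p\to t_p$ almost surely.

Fix $r>\max(|t_1|,|t_4|)$. By Lemma 3 and the implicit function theorem, $\Psi(g;z,\kappa)=0$ has a locally unique solution that is smooth in $g$ near $f\in\mathcal F_r$. Newton's method converges to it for all $g$ and starting points in fixed small neighborhoods. Hence $\hat z$ eventually equals a fixed smooth function of $\hat f$, and the same holds for $\hat\phi_1$ and $\hat\Lambda$. Here and below smoothness is over the real field.

By (6), $\operatorname{Re}(\Lambda\Lambda^*)$ is a positive multiple of $\Gamma_-^2$. Its nonzero eigenvalues are simple and isolated, with eigenfunctions $\phi_2,\phi_3,\ldots$. Any finite number of the $\hat\phi_j$ are therefore smooth functions of $\hat f$ that equal $\phi_j$ at $f$. Since $t_4$ is a simple zero of $f(t\phi_4)$, the same reasoning applies to $\hat t_4$.

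Implicit differentiation expresses the derivatives of $Z$ rationally through derivatives of $f$, with powers of $\partial_1f(t_1\phi_1)\ne0$ as denominators. By Proposition 1, the whole vector of estimates eventually equals $\mathcal T(\hat f)$, where $\mathcal T$ is smooth near $f$ and $\mathcal T(f)$ is the true value. The delta method completes the proof. □

**Proof of Corollary 2.** Part 2 of Corollary 1 gives (B3). The zero count in its proof, applied along $\phi_1$ and $\phi_4$, gives zeros of $F_X$ that $F_N$ does not share. Since $\psi_p'(t)=\rho_pt\psi_p(t)$, they are simple, and the left side of (3) is $\lambda_1$. Thus (B4) holds. □

**Proof of Theorem 3.** At $z=t\phi_1+is\phi_j$ we have

$$F_X(z)=A_h(t):=\pi_0+h\psi_1(t),\qquad h=h(s)=\pi_1^*-\pi_j^*+\pi_j^*\chi(s).$$

At this point $\partial_2F_X=\partial_{j+1}F_X=0$, and

$$\partial_2^2\log F_X=\rho_2(\pi_2^*-\pi_j^*+\pi_j^*\chi)\frac{\psi_1}{A_h},\qquad \partial_{j+1}^2\log F_X=\lambda_{j+1}\chi\frac{\psi_1}{A_h}. \tag{7}$$

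By (B5) and the Riemann–Lebesgue lemma, the closure $\mathcal H$ of $\{h(s):s\in\mathbb R\}$ is compact and excludes zero.

Each $A_h$ with $h\in\mathcal H$ has a zero. Otherwise Hadamard's theorem gives $A_h=e^Q$ for a polynomial $Q$. The limit $A_h(i\tau)\to\pi_0$ as $\tau\to\infty$ would then force $Q$, and hence $\psi_1$, to be constant.

By Hurwitz's theorem and compactness, all $A_h$ have a zero in $|t|<R$ once $R$ is large. Continuity and compactness also give

$$\inf_{h\in\mathcal H}\ \max_{R\le\varrho\le2R}\ \min_{|t|=\varrho}|A_h(t)|>0. \tag{8}$$

Condition on the first half of the sample. Let $\epsilon_n=O_p(n^{-1/2})$ bound the errors of the finitely many estimates taken from it. Define $f_l$ as $\hat f_l$ with $f$ in place of $\hat f$. Let $\Delta(s)$ be the maximum of $|\hat f_l-f_l|$ over both values of $l$, $|t|\le2R$ and $|w|\le1$.

On the torus $|t|=3R$, $|w|=2$, the terms averaged in $\hat f_l$ are bounded by $e^{(3R+2)\|Y_i\|}$. Cauchy's formula gives $E\Delta(s)^2\le C/n$, conditionally and uniformly in $s$. Put

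$$\gamma=(1+|s|)^{-\beta},\qquad \delta=\Delta(s)/\gamma+(1+|s|)\epsilon_n.$$

We claim that $|\hat\chi(s)-\chi(s)|\le C\delta$, with $C$ independent of $s$ and $n$. Since the error is at most two, we may assume that $\delta$ is small.

All arguments of $f$ that enter $\Delta(s)$ then lie within a fixed distance of $is\phi_j$. By (B6), $|F_N|\asymp\gamma$ there. The function $F_X$ and its derivatives are bounded and Lipschitz on sets with bounded real part. Replacing the estimated directions by the true ones therefore changes them by $O(\delta)$.

By (8), some admissible circle has $\min|\hat f_l(t,0)|\ge c\gamma$, and so does the selected one. On the selected circle it follows that

$$|\hat f_l(t,0)|\ge c_1\gamma,\qquad |f_l(t,0)|\ge c_1\gamma,\qquad |A_h(t)|\ge c_1$$

for a fixed $c_1>0$. By Cauchy's estimates, the first two $w$-derivatives of $f_l$ at zero are $O(\gamma)$, and those of $\hat f_l-f_l$ are $O(\Delta)$. Hence $\partial_w^2\log\hat f_l-\partial_w^2\log f_l=O(\delta)$ on this circle.

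The contribution of $F_N$ to $\partial_w^2\log f_l(t,0)$ is holomorphic on the closed disc, because $F_N$ has no zeros. The projection $\mathcal P_-$ therefore removes it exactly. With $v=\mathcal P_-(\psi_1/A_h)$, equation (7) gives

$$\hat u=\chi(s)v+O(\delta),\qquad \hat v=v+O(\delta).$$

The function $\psi_1/A_h$ has a pole inside the circle, since $\psi_1=-\pi_0/h\ne0$ at the zeros of $A_h$. Thus $v\ne0$. The pairs $(h,\varrho)\in\mathcal H\times[R,2R]$ with $\min_{|t|=\varrho}|A_h|\ge c_1$ form a compact set, so $\|v\|$ is bounded away from zero and infinity. The claim follows.

Since $\beta\ge1$, we have $\delta\le(1+|s|)^\beta\{\Delta(s)+\epsilon_n\}$. Plancherel's theorem and (B5) now give

$$\int|\hat g_j-g_j|^2=O_p\big(T_n^{2\beta+1}/n\big)+O\big(T_n^{-2\alpha}\big),$$

which is the stated rate. □

## References

Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *The Annals of Statistics* **38** 3352–3386.

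Capitao-Miniconi, J. and Gassiat, É. (2023). Deconvolution of spherical data corrupted with unknown noise. *Electronic Journal of Statistics* **17** 607–649.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society, Series B* **78** 231–252.

Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. *Statistica Sinica* **31**. arXiv:1912.07879.

Descary, M.-H. and Panaretos, V. M. (2019). Functional data analysis by matrix completion. *The Annals of Statistics* **47** 1–38.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics* **19** 1257–1272.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics* **50** 303–323.

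Hall, P. and Vial, C. (2006). Assessing the finite dimensionality of functional data. *Journal of the Royal Statistical Society, Series B* **68** 689–705.

Iversen, F. (1914). *Recherches sur les fonctions inverses des fonctions méromorphes*. Thesis, Helsingfors.

Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *Journal of the Optical Society of America A* **4** 180–188.

Li, Y., Wang, N. and Carroll, R. J. (2013). Selecting the number of principal components in functional data. *Journal of the American Statistical Association* **108** 1284–1294.

Lin, Z., Müller, H.-G. and Yao, F. (2018). Mixture inner product spaces and their application to functional data analysis. *The Annals of Statistics* **46** 370–400.

Rubel, L. A., Squires, W. A. and Taylor, B. A. (1978). Irreducibility of certain entire functions with applications to harmonic analysis. *Annals of Mathematics* **108** 553–567.

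Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* **100** 577–590.
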